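\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\Sc}{\bar{S}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\mathrm{sign}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\xmin}{x^{\star}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Sparse learning with concave regularization:\\ the quadratic cost of every relaxed irrepresentable condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave penalties can select the right variables under a relaxed irrepresentable condition, in which the bound $1$ required by Lasso is replaced by a larger constant $1/\omega$. We study how many measurements this saves when one matrix must serve all supports of size at most $k$. For every fixed $\omega>0$, we prove that an $m\times n$ matrix with this property has $m\gtrsim k^2\log n/\log k$ rows, once $n$ exceeds a power of $k$ that depends only on $\omega$. No normalization, conditioning or randomness is assumed. Consequently, a penalty whose slope drops only by a constant factor cannot break the quadratic barrier, whatever the design. Among matrices of vanishing coherence, we find the exact cost, $(1+o(1))\omega^2k^2$, in a polynomial range of $n$. Finally, for the estimator MCPS$^2$ of Cerone, Fosson, Regruto and Salam, we show that $O(k\log(en/k))$ measurements suffice when the non-zero magnitudes are close enough to their known bound, whereas any fixed dynamic range larger than one costs quadratically many.
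\end{abstract}

\section{Introduction}\label{sec:in}
Variable selection is the task of finding which $k$ of $n$ parameters are non-zero, given $m$ linear measurements. In compressed sensing, the measurement matrix is built once and then used for many signals. It is therefore natural to ask for uniform guarantees, which hold for all sparse signals at the same time. For estimation, $O(k\log(en/k))$ measurements are enough \cite{fou13}. For selection by Lasso \cite{tib96}, the matrix must satisfy the irrepresentable condition \cite{fuc04,tro04,zha06} on every support, and the known constructions of such matrices have order $k^2$ rows or more.

Concave penalties are the standard remedy. Those that become constant away from the origin \cite{fan01,zha10} need no irrepresentable condition \cite{zha10,loh17}. Many others, such as the logarithmic penalty \cite{can08}, only reduce the shrinkage of the significant parameters. Cerone, Fosson, Regruto and Salam \cite{cer25} analyse an estimator of this second kind, called MCPS$^2$. They prove that it has a local minimum with the right support under a relaxed irrepresentable condition, where the constant $1$ becomes $1/\omega$ and $\omega$ can be arbitrarily small. They argue, with numerical evidence, that this reduces the number of measurements. The size of the reduction is not quantified. In particular, one may hope that a well designed matrix satisfies the condition on all supports, for some small constant $\omega$, with about $k\log n$ rows.

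The goal of this paper is to rule this out. We prove that, for an absolute constant $C$ and all $k\geq700\,\omega^{-7}$, every matrix that satisfies the relaxed condition on all supports of size at most $k$ obeys
\begin{equation}\label{main}
\log n\leq \frac{C}{\omega^{14}}\left(1+\frac{m}{\omega^6k^2}\right)\log k .
\end{equation}
Thus $m\gtrsim k^2\log n/\log k$ for fixed $\omega$, as soon as $n$ is a large enough power of $k$. Gaussian matrices match this up to the factor $\log k$. The quadratic cost of uniform selection is therefore caused by bias, and concavity alone does not remove it.

The closest lower bounds in the literature concern random matrices or stronger conditions. Rauhut \cite{rau08} shows that orthogonal matching pursuit, whose uniform success is governed by the case $\omega=1$, needs order $k^{3/2}$ random Fourier samples. Chen, Li, Tian and Zhu \cite{che26} prove a quadratic bound for variable selection with Gaussian designs and adversarial noise. For arbitrary matrices, the bounds of Welch \cite{wel74} and Alon \cite{alo09} give the cost of small coherence, which is sufficient for the irrepresentable condition but far from necessary. Inequality \eqref{main} gives Alon's rate under the relaxed condition alone. We know of no earlier quadratic bound for that condition in this generality.

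The paper is organized as follows. Sec.~\ref{sec:ps} sets the notation. In Sec.~\ref{sec:bac}, we show that the relaxed condition is necessary for a wide class of estimators. Sec.~\ref{sec:ta} contains the proof of \eqref{main} and the sharp constant for matrices of small coherence. Sec.~\ref{sec:mc} applies the results to MCPS$^2$, and Sec.~\ref{sec:con} concludes.

\section{Problem statement and background}\label{sec:ps}
The data are $y=A\xtrue+\eta$, where $A\in\R^{m,n}$ has columns $a_1,\dots,a_n$, $n\geq2$, and $\xtrue$ has at most $k$ non-zero entries. For $S\subseteq\{1,\dots,n\}$, we denote by $\Sc$ its complement and by $A_S$ the corresponding submatrix. We write $A_S^\dagger$ for the pseudoinverse and
$$Q_S:=I-A_SA_S^\dagger$$
for the projection onto the orthogonal complement of $\spn(A_S)$. Logarithms are natural.

\begin{definition}\label{def:irr}{\bf Uniform irrepresentable condition (UIRR)}
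Let $\omega\in(0,1]$. The matrix $A$ satisfies $(\omega,k)$-UIRR if, for every $S$ with $|S|\leq k$, $A_S$ has full column rank and
\begin{equation}\label{irr}
\|A_S^\dagger a_j\|_1\leq\frac1\omega\quad\text{for all } j\in\Sc .
\end{equation}
\end{definition}
This is the $(\omega,S)$-IRR of \cite{cer25}, together with the rank assumption made there, required for all small $S$. We allow equality, which only strengthens the lower bounds. Inequality \eqref{irr} holds trivially for $j\in S$ as well. Throughout, we set $\gamma:=1/\omega$.

Given a bound $d$ on the magnitudes and $\la>0$, the estimator of \cite{cer25} is
\begin{equation}\label{mcps2}
\begin{split}
\text{\bf MCPS}^2:\quad&\min_{x\in[-d,d]^n}\fun(x):=\frac12\|y-Ax\|_2^2+\la r(x),\\
&r(x):=d\|x\|_1-\frac12\|x\|_2^2 .
\end{split}
\end{equation}
If the non-zero magnitudes lie in $[\mu d,d]$, the noise-free analysis in \cite[Remark 1]{cer25} requires $\omega>1-\mu$.

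We also use two standard quantities. If the columns have unit norm, the coherence is $\kappa:=\max_{i\neq j}|a_i^\top a_j|$. The restricted isometry constant $\delta_{2k}$ is the largest spectral norm of $A_T^\top A_T-I$ over $|T|\leq2k$. For $\delta\in(0,1)$, a normalized Gaussian matrix with
\begin{equation}\label{gauss}
m\geq C_0\,\delta^{-2}k\log(en/k)
\end{equation}
has $\delta_{2k}\leq\delta$ with high probability, where $C_0$ is absolute \cite[Chapter 9]{fou13}.

\section{Irrepresentable condition for biased estimators}\label{sec:bac}
We first adapt the classical necessity argument for Lasso \cite{fuc04,zha06}. Let $y=A\xtrue$, where $\xtrue$ has support $S$. We say that $\hat x$ is an \emph{$\omega$-biased solution} if $\si(\hat x)=\si(\xtrue)$ and, for some $\tau>0$,
\begin{equation}\label{biased}
\left\{
\begin{array}{ll}
\si(\xtrue_i)\,a_i^\top(y-A\hat x)\geq\omega\tau & \text{ for } i\in S,\\[2pt]
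|a_j^\top(y-A\hat x)|\leq\tau & \text{ for } j\in\Sc .
\end{array}\right.
\end{equation}
For instance, consider a stationary point of $\frac12\|y-Ax\|_2^2+\sum_i\rho(|x_i|)$ with the right signs, where $0<\rho'(0^+)<\infty$. It is $\omega$-biased if $\rho'(|\hat x_i|)\geq\omega\rho'(0^+)$ for all $i\in S$. For Lasso, $\omega=1$. For $\rho(t)=\la\log(\varepsilon+t)$ and $\|\hat x\|_\infty\leq d$, we can take $\omega=\varepsilon/(\varepsilon+d)$. The definition also covers weighted Lasso with weights in $[\omega,1]$, even if they are chosen with knowledge of $\xtrue$.

\begin{proposition}\label{prop:nec}
Suppose that each sign pattern with at most $k$ non-zero entries is the pattern of some $\xtrue$ that admits an $\omega$-biased solution. Then $A$ satisfies $(\omega,k)$-UIRR.
\end{proposition}
\begin{proof}
Fix $S$ with $|S|\leq k$ and $c\in\R^S$. Choose signs $s_i\in\{-1,1\}$, $i\in S$, with $s_ic_i=|c_i|$. Let $v=y-A\hat x$ be the residual of a biased solution for this pattern. By \eqref{biased}, $v^\top A_Sc\geq\omega\tau\|c\|_1$. Since $c$ is arbitrary, $A_S$ has full column rank. Now take $c=A_S^\dagger a_j$ with $j\in\Sc$. As $v\in\spn(A_S)$, we have $v^\top A_Sc=v^\top a_j\leq\tau$, which gives \eqref{irr}.
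\end{proof}

\section{Cost of the relaxed irrepresentable condition}\label{sec:ta}
We start by explaining the difficulty. If the columns have unit norm, \eqref{irr} gives, for $j\in\Sc$,
\begin{equation}\label{coh}
\|Q_Sa_j\|_2^2=1-a_j^\top A_SA_S^\dagger a_j\geq1-\gamma\kappa .
\end{equation}
For $\omega=1$, a column can thus be close to the span of a few others only if $\kappa$ is close to $1$. This fails for smaller $\omega$. Three unit vectors with mutual inner products $-\frac12+\varepsilon$, for small $\varepsilon>0$, satisfy $(\frac12,2)$-UIRR, and their Gram matrix has the eigenvalue $2\varepsilon$. A general lower bound must therefore allow near dependencies at arbitrarily small scales. We deal with them by replacing the Euclidean norm with a seminorm in which all the columns are bounded and well separated.

\subsection{Arbitrary matrices}\label{sec:ta1}
In this subsection, $A$ satisfies $(\omega,k)$-UIRR with $k\geq2$. If $|T|\leq k$ and $v\in\spn(A_T)$, then $v^\top a_j=v^\top A_TA_T^\dagger a_j$. We obtain the maximum principle
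\begin{equation}\label{maxp}
\max_{1\leq j\leq n}|v^\top a_j|\leq\gamma\max_{i\in T}|v^\top a_i| .
\end{equation}
For $i\neq j$, let $v_{ij}$ be the unique vector in $\spn(a_i,a_j)$ with $v_{ij}^\top a_i=\omega$ and $v_{ij}^\top a_j=-\omega$. We call these vectors \emph{probes}, and we denote their set by $\V$. Note that $\V=-\V$. We define
$$\|z\|_\V:=\max_{v\in\V}v^\top z,\qquad z\in\R^m .$$
By \eqref{maxp} and by construction,
\begin{equation}\label{sep}
\|a_j\|_\V\leq1\ \text{ for all } j,\qquad \|a_i-a_j\|_\V\geq2\omega\ \text{ for all } i\neq j .
\end{equation}

We will show that each column is at distance less than $\omega$ from a member of a short list, so that \eqref{sep} bounds $n$ by the length of the list. The first step is to reduce the number of probes, by the tensor power argument of Barvinok \cite{bar14}.

\begin{lemma}\label{lem:john}
Let $p\geq1$ be an integer and $D=\binom{m+p-1}{p}$. There is $\U\subseteq\V$ with $|\U|\leq D^2$ such that
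$$\|z\|_\V\leq D^{1/(2p)}\max_{u\in\U}|u^\top z|\quad\text{for all } z\in\R^m .$$
\end{lemma}
\begin{proof}
We use John's theorem in the following form \cite{joh48,bar14}. A finite set $X$ in a space of dimension $D$ has a subset $X_0$, with at most $D(D+1)/2$ points, such that $\max_X|f|\leq\sqrt D\max_{X_0}|f|$ for every linear functional $f$. The symmetric tensors of order $p$ on $\R^m$ form a space of dimension $D$. Apply the theorem to $X=\{v^{\otimes p}:v\in\V\}$ and to $f=\langle\cdot,z^{\otimes p}\rangle$, for which $f(v^{\otimes p})=(v^\top z)^p$.
\end{proof}

The second step is to regress a column on a random support, so that the residual is almost orthogonal to all the retained probes. Their number may be much larger than $k$. The combination of exchangeability and the minimax theorem used here also appears in the construction of stable lotteries \cite{che20}.

\begin{lemma}\label{lem:game}
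Let $\U\subset\R^m$ be finite. Suppose that each $u\in\U$ lies in $\spn(A_{B(u)})$, where $|B(u)|\leq b\leq k$, and that
$$|a_i^\top Q_Su|\leq L\quad\text{for all } u\in\U,\ i\in B(u),\ |S|\leq k .$$
Let $W=\bigcup_{u\in\U}B(u)$ and $t=\lfloor k/b\rfloor$. Then, for each $j$, there is a random set $S\subseteq W$ with $|S|\leq k$ such that
$$\E\,|u^\top Q_Sa_j|\leq\frac{\gamma L}{t}\quad\text{for all } u\in\U .$$
\end{lemma}
\begin{proof}
Consider the finite game in which one player picks $S$, the other picks $u$, and the payoff is $|u^\top Q_Sa_j|$. By the minimax theorem, it suffices to find, for each distribution $\pi$ on $\U$, a set $S$ whose $\pi$-average payoff is at most $\gamma L/t$.

Draw $u_1,\dots,u_t$ independently from $\pi$, and set
$$T=\bigcup_{g=1}^tB(u_g),\qquad S_h=\bigcup_{g\neq h}B(u_g),\qquad c=A_T^\dagger a_j .$$
Then $|T|\leq k$ and $\|c\|_1\leq\gamma$. The vector $Q_{S_h}u_h$ lies in $\spn(A_T)$ and is orthogonal to the columns indexed by $S_h$. Hence,
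$$u_h^\top Q_{S_h}a_j=\sum_{i\in T\setminus S_h}c_i\,a_i^\top Q_{S_h}u_h .$$
The sets $T\setminus S_h\subseteq B(u_h)$ are pairwise disjoint, so that
$$\sum_{h=1}^t|u_h^\top Q_{S_h}a_j|\leq\gamma L .$$
The $t$ terms have the same law, and $S_1$ is independent of $u_1$. Therefore, some value of $S_1$ has the required property.
\end{proof}

The third step is the key one. It shows that random signs produce cancellation in $\|\cdot\|_\V$, at a rate that depends neither on $m$ nor on $n$. A union bound over the probes would lose a factor $\sqrt{\log n}$, and the final count would be vacuous. Instead, we exchange the roles of probes and columns, and we apply \eqref{maxp} to sums of probes.

\begin{lemma}\label{lem:rad}
Let $q$ be a positive integer with $2q\leq k$, and let $N=q^2$. For any $z_1,\dots,z_N\in\{0,\pm a_1,\dots,\pm a_n\}$ and independent uniform signs $\sigma_1,\dots,\sigma_N$,
$$\E\,\Big\|\frac1N\sum_{\ell=1}^N\sigma_\ell z_\ell\Big\|_\V\leq\gamma\sqrt{\frac{2\log(16q)}{q}} .$$
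\end{lemma}
\begin{proof}
Let $(\sigma_{h\ell})$ be a $q\times N$ array of independent uniform signs. For each row $h$, choose a probe $v_h$ that attains $\|\sum_\ell\sigma_{h\ell}z_\ell\|_\V$. These $q$ probes lie in the span of $2q$ columns $a_{i_1},\dots,a_{i_{2q}}$, not necessarily distinct. Set $Y_{hg}=v_h^\top a_{i_g}$, which belongs to $[-1,1]$ by \eqref{sep}. For each $\ell$, we apply \eqref{maxp} to $\sum_h\sigma_{h\ell}v_h$, and we get
\begin{equation*}
\sum_{h=1}^q\Big\|\sum_{\ell=1}^N\sigma_{h\ell}z_\ell\Big\|_\V
=\sum_{\ell=1}^N\Big(\sum_{h=1}^q\sigma_{h\ell}v_h\Big)^{\!\top}z_\ell
\leq\gamma\sum_{\ell=1}^N\max_{g\leq2q}\Big|\sum_{h=1}^q\sigma_{h\ell}Y_{hg}\Big| .
\end{equation*}
The last expression is convex in $Y$. It is therefore at most
\begin{equation}\label{bigmax}
\gamma\max_{Y,\,g(\cdot),\,s}\ \sum_{h,\ell}\sigma_{h\ell}\,s_\ell\,Y_{h,g(\ell)},
\end{equation}
where the maximum runs over $Y\in\{-1,1\}^{q\times2q}$, over maps $g:\{1,\dots,N\}\to\{1,\dots,2q\}$, and over $s\in\{-1,1\}^N$. This index set is deterministic, and it has $2^{2q^2}(4q)^N=(16q)^N$ elements. Each element gives a sum of $qN$ independent uniform signs.

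The expected maximum of $J$ such sums is at most $\sqrt{2qN\log J}$, by the usual exponential moment bound. Thus, the expectation of \eqref{bigmax} is at most $\gamma N\sqrt{2q\log(16q)}$. The thesis follows by dividing by $qN$.
\end{proof}

We now combine the three lemmas with Maurey's empirical method \cite{pis81}. The overall scheme, a minimax argument followed by a sparsification whose size does not depend on the number of points, is related to that of Moran and Yehudayoff \cite{mor16} for sample compression.

\begin{theorem}\label{theo:main}
There is an absolute constant $C$ with the following property. If $\omega\in(0,1]$, $k\geq700\,\omega^{-7}$, and $A\in\R^{m,n}$ satisfies $(\omega,k)$-UIRR, then \eqref{main} holds. In particular, if $n\geq k^{2C/\omega^{14}}$, then
\begin{equation}\label{main2}
m\geq\frac{\omega^{20}}{2C}\,\frac{k^2\log n}{\log k}.
\end{equation}
\end{theorem}
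\begin{proof}
Set
$$K=\Big(\frac{\omega^3k}{12}\Big)^2,\qquad p=\Big\lceil\frac{6m}{K}\Big\rceil,\qquad q=\lceil300\gamma^7\rceil,\qquad N=q^2 .$$
Then $K\geq6$ and $2q\leq602\gamma^7\leq k$. Since $m/p\leq K/6$, the number $D$ in Lemma \ref{lem:john} satisfies
$$D\leq\big(e(1+m/p)\big)^p\leq K^p .$$
Let $\U$ be the set of probes given by that lemma. For $u=v_{ij}\in\U$, let $B(u)=\{i,j\}$, and let $W$ be the union of these pairs. Then $|W|\leq2K^{2p}$. We stress that $W$ is chosen once for all the columns.

First, we approximate each column by a combination of the columns in $W$. For $u\in\U$ and $|S|\leq k$, \eqref{irr} and \eqref{sep} give
$$|a_i^\top Q_Su|=|u^\top a_i-u^\top A_SA_S^\dagger a_i|\leq1+\gamma\leq2\gamma .$$
Fix $j$ and apply Lemma \ref{lem:game} with $b=2$, $L=2\gamma$ and $t\geq k/3$. Let $x\in\R^n$ be the expectation of $A_S^\dagger a_j$, extended by zeros. Then $x$ is supported on $W$, $\|x\|_1\leq\gamma$, and $a_j-Ax=\E\,Q_Sa_j$. Hence, $|u^\top(a_j-Ax)|\leq6\gamma^2/k$ for all $u\in\U$. By Lemma \ref{lem:john},
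\begin{equation}\label{step1}
\|a_j-Ax\|_\V\leq\sqrt K\,\frac{6\gamma^2}{k}=\frac\omega2 .
\end{equation}

Second, we sparsify $x$. Let $Z$ be the random vector equal to $\si(x_i)a_i$ with probability $\omega|x_i|$, $i\in W$, and to $0$ with the remaining probability. Then $\gamma\E Z=Ax$. Let $Z_1,\dots,Z_N$ be independent copies of $Z$. By symmetrization, and by Lemma \ref{lem:rad} applied conditionally on these copies,
\begin{equation}\label{step2}
\E\,\Big\|Ax-\frac\gamma N\sum_{\ell=1}^NZ_\ell\Big\|_\V
\leq2\gamma\,\E\,\Big\|\frac1N\sum_{\ell=1}^N\sigma_\ell Z_\ell\Big\|_\V
\leq2\gamma^2\sqrt{\frac{2\log(16q)}q}<\frac\omega2 .
\end{equation}
The last inequality is equivalent to $32\gamma^6\log(16q)<q$. It holds because $\log(16q)\leq8.5+7\log\gamma\leq8.5\gamma$.

Finally, we count. By \eqref{step1} and \eqref{step2}, each column is at distance less than $\omega$ from a vector $\frac\gamma N\sum_{\ell=1}^Nz_\ell$ with $z_\ell\in\{0\}\cup\{\pm a_i:i\in W\}$. By \eqref{sep}, no such vector serves two different columns. Since $K\leq k^2/144$,
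$$n\leq(2|W|+1)^N\leq(5K^{2p})^N\leq k^{4pN}.$$
We have $N\leq301^2\gamma^{14}$ and $p\leq1+864\gamma^6m/k^2$, which proves \eqref{main}. If $n\geq k^{2C/\omega^{14}}$, the term $C\omega^{-14}\log k$ in \eqref{main} is at most $\frac12\log n$, and \eqref{main2} follows.
\end{proof}

\begin{remark}\label{rem:tight}
For fixed $\omega$, the bound \eqref{main2} is tight up to the factor $\log k$. Indeed, $\|A_S^\dagger a_j\|_1\leq\sqrt k\,\delta_{2k}/(1-\delta_{2k})$ for $j\in\Sc$. By \eqref{gauss}, $O\big((k+\omega^2k^2)\log(en/k)\big)$ rows are then enough. If $n$ is a fixed, sufficiently large power of $k$, the bound is tight up to a constant. In that case, the matrices of DeVore \cite{dev07} have $O(k^2)$ rows and coherence at most $1/(2k)$, which implies $(1,k)$-UIRR \cite{tro04}.
\end{remark}

\begin{remark}\label{rem:bias}
By Proposition \ref{prop:nec}, Theorem \ref{theo:main} applies to every estimator that returns $\omega$-biased solutions, however it is tuned or computed. Suppose that $k\to\infty$ and $\log n/\log k\to\infty$. Then uniform sign recovery from $O(k\log n)$ measurements forces $\omega\to0$. In this sense, the near unbiasedness advocated by Fan and Li \cite{fan01} is necessary for every design. Since $A$ is arbitrary, rescaling the variables or preconditioning the data by a fixed matrix does not help.
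\end{remark}

\subsection{Well conditioned matrices}\label{sec:ta2}
If near dependencies are excluded, Lemma \ref{lem:game} alone gives a bound for every $n$, with the exact dependence on $\omega$.

\begin{proposition}\label{prop:re}
Let $A$ have unit columns and satisfy $(\omega,k)$-UIRR. Suppose that $\|Q_Sa_j\|_2^2\geq\phi>0$ whenever $|S|\leq k$ and $j\in\Sc$. Then
$$\frac1m\leq\frac1n+\frac1{(\phi\,\omega k)^2}.$$
\end{proposition}
\begin{proof}
For each $j$, apply Lemma \ref{lem:game} to $\U=\{a_i:i\neq j\}$, with $b=L=1$. The vector $z_j=\E\,Q_Sa_j$ satisfies $|z_j^\top a_i|\leq1/(\omega k)$ for $i\neq j$. Moreover, $z_j^\top a_j=\E\|Q_Sa_j\|_2^2\geq\phi$. The matrix with entries $M_{ji}=z_j^\top a_i/z_j^\top a_j$ has unit diagonal and rank at most $m$. Therefore,
$$n^2=(\mathrm{tr}\,M)^2\leq m\sum_{i,j}M_{ji}^2\leq m\Big(n+\frac{n^2}{(\phi\,\omega k)^2}\Big).\qedhere$$
\end{proof}

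The hypothesis on $\phi$ holds if $A$ satisfies the restricted eigenvalue condition $(\gamma,\phi,\{j\})$-RE of \cite{cer25} for each single index $j$. By \eqref{coh}, it also holds with $\phi=1-\gamma\kappa$, if this is positive. Thus, for fixed $\omega$, if $\kappa\to0$ and $n/k^2\to\infty$, then $m\geq(1-o(1))\omega^2k^2$. We show that this constant is attained, by adding random signs to the incidence matrices of \cite{dev07}.

\begin{proposition}\label{prop:con}
Fix $\omega\in(0,1]$ and $\varepsilon>0$. For all large $k$ and all $n\leq k^{11/5}$, there is a matrix with $n$ unit columns, coherence $o(1)$, and $m\leq(1+\varepsilon)\omega^2k^2$ rows that satisfies $(\omega,k)$-UIRR.
\end{proposition}
\begin{proof}
By the prime number theorem, we can choose a prime $p$ with $p/(\omega k)\to\sqrt{1+\varepsilon/2}$. We index the $m=p^2$ rows by the points $\xi\in\mathbb{F}_p^2$. We assign a line $L_i$ to each column, using each line at most $p^{1/4}$ times; this is possible for large $k$. The column $a_i$ has independent uniform entries $\pm p^{-1/2}$ on $L_i$, and zeros elsewhere.

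Write $A^\top A=I+E+F$, where $F$ collects the off-diagonal entries with $L_i=L_j$. Distinct lines share at most one point, so $|E_{ij}|\leq1/p$. By Hoeffding's inequality, with probability $1-o(1)$, all $|F_{ij}|\leq p^{-1/2}\log p$. On this event, the coherence is $o(1)$, and so are the $\ell_1$ and $\ell_2$ operator norms of $F$.

We next bound the sparse eigenvalues from below. Let $\mathcal Z$ be the set of $k$-sparse vectors with entries in $p^{-2}\mathbb{Z}$, $\|z\|_2\leq1$, and $\|z\|_\infty\leq p^{-1/4}$. Then $\log|\mathcal Z|=O(p\log p)$. For $z\in\mathcal Z$, the variables $X_\xi=(Az)_\xi^2$ are independent, $\sum_\xi\E X_\xi=\|z\|_2^2$, and
$$\sum_\xi\E X_\xi^2\leq3\sum_\xi(\E X_\xi)^2=\frac3{p^2}\sum_{i,j}z_i^2z_j^2\,|L_i\cap L_j|\leq\frac3{p^2}+\frac{3p^{1/4}\|z\|_\infty^2}{p}\leq6p^{-5/4}.$$
A sum of independent non-negative variables falls below its mean by $\theta$ or more with probability at most $\exp(-\theta^2/(2\sum_\xi\E X_\xi^2))$, see \cite{mau03}. For $\theta=p^{-1/10}$, this is at most $\exp(-p^{21/20}/12)$. Hence, with probability $1-o(1)$, we have $z^\top(E+F)z\geq-p^{-1/10}$ for all $z\in\mathcal Z$. We fix a matrix for which both events occur.

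Let $x$ be a $k$-sparse unit vector. Obtain $z\in\mathcal Z$ by deleting the entries of magnitude larger than $p^{-1/4}$ and rounding the others toward zero. Then $\|x-z\|_1\leq p^{1/4}+k/p^2$, and
$$|x^\top Ex-z^\top Ez|\leq\frac1p\|x-z\|_1\|x+z\|_1=O(p^{-1/4}).$$
It follows that $A_S^\top A_S\succeq(1-o(1))I$, uniformly over $|S|\leq k$.

Finally, fix such an $S$ and $j\in\Sc$. The vector $h=(I+F_{SS})^{-1}F_{Sj}$ has $\|h\|_1=o(1)$, and
$$A_S^\dagger a_j=h+(A_S^\top A_S)^{-1}(E_{Sj}-E_{SS}h).$$
The entries of $E_{Sj}-E_{SS}h$ have magnitude at most $(1+o(1))/p$. Passing through the $\ell_2$ norm, we get $\|A_S^\dagger a_j\|_1\leq(1+o(1))k/p+o(1)$, which is less than $1/\omega$ for large $k$.
\end{proof}

\subsection{Discussion}
For $k^2\ll n\leq k^{11/5}$, Propositions \ref{prop:re} and \ref{prop:con} show that the least number of rows among matrices of vanishing coherence is $(1+o(1))\omega^2k^2$. In this class, the relaxation saves exactly the factor $\omega^2$. Theorem \ref{theo:main} shows that ill conditioned or unnormalized matrices cannot improve the exponent of $k$.

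The theorem has two limitations. The powers of $\omega$ in it are not optimized. Moreover, it gives a quadratic bound only when $n$ exceeds a power of $k$ that grows as $\omega$ decreases. For smaller $n$, we prove the quadratic bound only under the hypothesis of Proposition \ref{prop:re}.

All these bounds concern uniform guarantees. For one fixed signal and a Gaussian design, about $2k\log n$ measurements are enough even for Lasso \cite{wai09}. Hence, there is no conflict with the experiments in \cite{cer25}, where the support is drawn at random.

\section{Number of measurements for MCPS$^2$}\label{sec:mc}
\subsection{Stationary points}
The following lower bound applies to all stationary points of \eqref{mcps2}, and thus to both local and global minimizers.

\begin{corollary}\label{cor:mc}
Let $\mu\in(0,1)$ and $\omega=(1-\mu)/2$. Suppose that, for every $k$-sparse $\xtrue\in\{0,\pm\mu d\}^n$ and $y=A\xtrue$, there is $\la>0$ such that \eqref{mcps2} has a stationary point $\hat x$ with
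$$\si(\hat x)=\si(\xtrue),\qquad\|\hat x-\xtrue\|_\infty\leq\omega d .$$
Then $A$ satisfies $(\omega,k)$-UIRR. In particular, \eqref{main2} holds if $k\geq700\,\omega^{-7}$ and $n\geq k^{2C/\omega^{14}}$.
\end{corollary}
\begin{proof}
We have $\|\hat x\|_\infty\leq(1-\omega)d$, so the box constraint is inactive. On the support, stationarity gives $\si(\hat x_i)a_i^\top(y-A\hat x)=\la(d-|\hat x_i|)\geq\omega\la d$. Off the support, it gives $|a_j^\top(y-A\hat x)|\leq\la d$. Thus $\hat x$ is $\omega$-biased, and we apply Proposition \ref{prop:nec} and Theorem \ref{theo:main}.
\end{proof}

The accuracy requirement is automatic in the noise-free regime of \cite{cer25}, where $A_S$ has full rank and $\la$ is small. Indeed, stationarity in the direction $\xtrue-\hat x$ gives $\|A(\hat x-\xtrue)\|_2^2\leq\la d\|\hat x-\xtrue\|_1$. Hence, the stationary points supported on $S$ tend to $\xtrue$ as $\la\to0$.

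\subsection{Global minimum}
We complete the picture with a sufficient condition, which is based on standard restricted isometry estimates and allows measurement noise.

\begin{proposition}\label{prop:glob}
Let $\mu\in(0,1]$ and $\delta=\delta_{2k}$. Suppose that
$$\delta\leq\frac1{10},\qquad(1-\mu)\sqrt k\,\delta\leq\frac1{10},\qquad0<\la\leq\frac\mu{10},\qquad\|\eta\|_2\leq\frac{\la d}{10}.$$
Then, for every $k$-sparse $\xtrue$ with non-zero magnitudes in $[\mu d,d]$, problem \eqref{mcps2} has a unique global minimizer, whose signs are those of $\xtrue$.
\end{proposition}
\begin{proof}
By scaling, we assume $d=1$. Let $S$ be the support of $\xtrue$ and $s=\si(\xtrue)$. On the vectors supported on $S$, $\fun$ is strongly convex with modulus $1-\delta-\la\geq0.8$. Let $\xmin$ be its minimizer among such vectors in the box, and let $w=\xmin-\xtrue$. The restricted gradient at $\xtrue$ is $\la(s_S-\xtrue_S)-A_S^\top\eta$. Since $\sqrt{1+\delta}\leq1.05$, strong convexity gives
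$$\|w\|_2\leq1.25\la\big((1-\mu)\sqrt k+0.105\big),\quad\text{hence}\quad\delta\|w\|_2\leq0.14\la .$$
For every index $i$, it follows that
\begin{equation}\label{res}
|a_i^\top(A\xmin-y)-w_i|\leq\delta\|w\|_2+1.05\|\eta\|_2\leq\frac\la4 .
\end{equation}
Suppose that $s_i\xmin_i\leq0$ for some $i\in S$. Then $s_iw_i\leq-\mu$. Moving $\xmin_i$ in the direction $s_i$ is feasible, and by \eqref{res} the derivative of $\fun$ in this direction is at most $-\mu+\frac\la4+\la<0$. This is a contradiction, so $\si(\xmin)=s$.

Now let $\xmin+h$ lie in the box, and set $H=\|h_{\Sc}\|_1$. We have $r(h_{\Sc})\geq H/2$. By \eqref{res}, $|h_{\Sc}^\top A_{\Sc}^\top(A\xmin-y)|\leq\la H/4$. The optimality of $\xmin$ on $S$ gives
$$h_S^\top\big[A_S^\top(A\xmin-y)-\la\xmin_S\big]+\la\big(\|\xmin_S+h_S\|_1-\|\xmin_S\|_1\big)\geq0 .$$
By expanding $\fun$ and using these three facts, we obtain
\begin{equation}\label{gap}
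\fun(\xmin+h)-\fun(\xmin)\geq\frac12\|Ah\|_2^2-\frac\la2\|h_S\|_2^2+\frac\la4H .
\end{equation}
Split $h_{\Sc}$ into blocks of $k$ entries, in decreasing order of magnitude. Since $\|h_{\Sc}\|_\infty\leq1$, the first block has $\ell_2$ norm at most $\sqrt H$. The norms of the others sum to at most $H/\sqrt k$. We write $\|A_Sh_S\|_2^2=(A_Sh_S)^\top(Ah-A_{\Sc}h_{\Sc})$ and use $\|h_S\|_2\leq2\sqrt k$, to get
\begin{equation*}
\begin{split}
0.9\|h_S\|_2^2&\leq1.05\|h_S\|_2\|Ah\|_2+0.1\|h_S\|_2\sqrt H+0.2H\\
&\leq0.4\|h_S\|_2^2+\|Ah\|_2^2+0.225H .
\end{split}
\end{equation*}
Thus $\frac12\|h_S\|_2^2\leq\|Ah\|_2^2+0.225H$. The right-hand side of \eqref{gap} is then at least $0.4\|Ah\|_2^2+0.025\la H$. This vanishes only if $Ah=0$ and $H=0$, in which case $h=0$.
\end{proof}

By \eqref{gauss}, MCPS$^2$ therefore selects the right variables, for all the signals in the class, with
$$m=O\Big(\big(k+(1-\mu)^2k^2\big)\log(en/k)\Big)$$
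Gaussian measurements. If $1-\mu\leq k^{-1/2}$, and in particular for signals in $\{0,\pm d\}^n$, this is $O(k\log(en/k))$. For any fixed $\mu<1$, Corollary \ref{cor:mc} shows that no matrix removes the quadratic term when $n$ is a large enough power of $k$.

\section{Conclusions}\label{sec:con}
We have proved that relaxing the irrepresentable condition by any constant factor leaves its uniform cost quadratic in the sparsity, for every matrix with sufficiently many columns. For matrices of vanishing coherence and $k^2\ll n\leq k^{11/5}$, the saving is exactly the factor $\omega^2$. Hence, a concave penalty changes the order of the number of measurements only if its slope at the significant parameters is a vanishing fraction of its slope at the origin. Two questions remain open. The first is whether $m\gtrsim\min\{n,\omega^2k^2\}$ holds for all $n$, with no conditioning hypothesis. The second is whether the factor $\log k$ in \eqref{main2} can be removed.

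\end{document}
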